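# An information threshold for component-wise approximate Bayesian computation in hierarchical models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a hierarchical model, the Gibbs version of approximate Bayesian computation alternates between imputing $n$ group parameters and updating the hyperparameter from a summary of the imputed values. We study this sampler with insufficient summaries and growing $n$, and find a threshold: the summary should lose less information than the observations contain. A finite-sample form of this condition yields a concentration bound with no restriction on smoothness or dimension. We then consider regular models, additive summaries of the same dimension as the hyperparameter, exact or balanced imputation, and reference tables of suitable polynomial size. A Bernstein–von Mises theorem holds when an explicit matrix is stable and the prior is localised or a global attraction condition is met. Root-$n$ concentration fails when the matrix is unstable. With exact imputation, the information condition implies stability and limits overconfidence to a sharp factor of two in variance, on average over directions. The condition cannot be weakened, and every inefficient summary is unstable for some observation model. A pairing rule gives balanced imputation from tables of fixed size. In a genetic example, the sampler is inconsistent even with a sufficient summary, for every subexponential table size above $n^{1/2}$.

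## 1. Introduction

Approximate Bayesian computation replaces the evaluation of a likelihood by a comparison of simulated and observed summaries. To use it with many parameters, Clarté et al. (2021) proposed ABC-Gibbs, which makes one such comparison for each component in turn; see also Kousathanas et al. (2016) and Rodrigues et al. (2020). Its main application is to hierarchical models. Clarté et al. give conditions under which the chain converges, and identify its zero-tolerance limit when the summary for the hyperparameter is sufficient. Otherwise the conditionals may be incompatible, and they leave open what the limit is worth for inference. Martin et al. (2024) also note that theoretical questions remain.

For the standard algorithm, any regular summary that identifies the parameter gives root-$n$ concentration, and insufficiency only widens the credible sets (Frazier et al., 2018; Li & Fearnhead, 2018). We show that ABC-Gibbs behaves differently, because its summary is computed from values imputed under the current hyperparameter, so that errors feed back.

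Let $I_c$, $I_o$ and $I_s$ be the information per group about the hyperparameter carried by the group parameters, the observations and the summary. The relevant condition is

$$
I_c-I_s\prec I_o. \tag{1}
$$

For a scalar hyperparameter, it asks that the efficiency $I_s/I_c$ exceed the fraction of missing information $1-I_o/I_c$. We prove that:

i) a finite-sample form of (1) gives concentration, for an arbitrary summary (Theorem 1);

ii) under regularity conditions and a global attraction condition, the sampler reaches a Gaussian limit in $O(\log n)$ sweeps if a matrix $A$ has spectral radius below one, while root-$n$ concentration fails otherwise (Theorem 2);

iii) with exact imputation, (1) makes $A$ stable and bounds the overconfidence of the limit, and no weaker bound on the lost information guarantees stability (Theorem 3);

iv) after a small change to the group updates, stability and the bound on overconfidence persist with a number of simulations per group that does not grow with $n$ (Theorem 4).

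The closest earlier work concerns missing data. The fraction of missing information is the rate of the EM algorithm (Dempster et al., 1977). Nielsen (2000) obtained an autoregressive limit for stochastic EM with a likelihood-based update, and our proof of Theorem 2 follows that pattern; see also Wang & Robins (1998). Ascolani & Zanella (2024) treat exact hierarchical Gibbs samplers as $n$ grows. In these cases $I_s=I_c$ and (1) is automatic. The deterministic map behind Theorem 2 is an instance of the expectation–solution algorithm of Elashoff & Ryan (2004). Perturbation bounds such as those of Alquier et al. (2016) and Lin et al. (2026) need conditionals close to the exact ones, whereas an inefficient summary leaves an error that does not vanish.

## 2. Hierarchical approximate Bayesian Gibbs sampling

### 2.1. Model and algorithm

Consider the model, on Polish spaces and with conditionally independent groups,

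$$
\alpha\sim\pi,\qquad \mu_j\mid\alpha\sim p_\alpha,\qquad x_j\mid\mu_j\sim f(\cdot\mid\mu_j)\qquad(j=1,\dots,n).
$$

The hyperparameter ranges over a set $\mathcal A$. Write $m_\alpha$ for the law of $x_j$ and $p_\alpha(\cdot\mid x_j)$ for the conditional law of $\mu_j$. The data are generated at $\alpha_0$, and a subscript $0$ refers to this value. If the groups are compared through summaries, $x_j$ denotes that summary. The summary for $\alpha$ may also use the observations, since $x_j$ can be appended to $\mu_j$.

Algorithm 1 is the reference-table implementation of Clarté et al. (2021), with a general kernel $q_\alpha$ for the group step. That step is *exact* when $q_\alpha(\cdot\mid x)=p_\alpha(\cdot\mid x)$.

> **Algorithm 1.** Hierarchical ABC-Gibbs.
>
> **Input:** data, starting point $\alpha^{(0)}$, summary $s$, a distance, table size $N$.
>
> For $t=1,2,\dots$:
>
> 1. Draw $\mu_j^{(t)}\sim q_{\alpha^{(t-1)}}(\cdot\mid x_j)$ independently for $j=1,\dots,n$.
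> 2. For $i=1,\dots,N$, draw $a_i\sim\pi$ and compute the summary $s_i$ of a sample from $p_{a_i}^{\otimes n}$.
> 3. Let $\alpha^{(t)}$ be the $a_i$ whose $s_i$ is nearest to $s(\mu^{(t)})$, breaking ties at random.

From any state, $\alpha^{(t)}$ falls in a set $E$ with probability at least $\pi(E)^N$. Two transition probabilities for $E$ therefore differ by at most $1-\pi(E)^N-\pi(E^c)^N\le1-2^{1-N}$. Hence $\alpha^{(t)}$ always converges in total variation to a unique stationary law $\nu_n$. The question is where $\nu_n$ puts its mass.

### 2.2. Concentration with an arbitrary summary

The first result allows steps 2 and 3 to be replaced by any Markov kernel $R(\mu,\mathrm da)$. Let $d(a)\ge0$ measure the error of $a$ as an estimate of $\alpha_0$, and put

$$
L(\mu)=\Big\{\int d(a)^2R(\mu,\mathrm da)\Big\}^{1/2},\qquad D_t=\big[E\{d(\alpha^{(t)})^2\}\big]^{1/2}.
$$

The expectation covers both the data and the sampler.

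**Theorem 1.** *Assume that, for constants $0\le\gamma<\eta$ and $r,\beta\ge0$,*

$$
p_0^{\otimes n}(L>r+u)\le\exp(-\eta u^2/2)\qquad(u\ge0), \tag{2}
$$

$$
\sum_{j=1}^n\mathrm{KL}\{q_\alpha(\cdot\mid x_j),p_0(\cdot\mid x_j)\}\le\gamma\, d(\alpha)^2/2+B(x)\qquad(\alpha\in\mathcal A), \tag{3}
$$

*where $B\ge0$ and $E(B)\le\beta$. Then*

$$
D_t\le(\gamma/\eta)^{t/2}D_0+\frac{r+(2/\eta)^{1/2}(1+\beta^{1/2})}{1-(\gamma/\eta)^{1/2}}. \tag{4}
$$

*The law of the whole vector $\mu^{(t+1)}$ given the data has expected Kullback–Leibler divergence at most $\gamma D_t^2/2+\beta$ from $\bigotimes_jp_0(\cdot\mid x_j)$.*

All proofs are in the Supplementary Material. Condition (2) concerns only correctly specified group parameters. Nothing is assumed about the behaviour of the summary on the misspecified samples that the chain produces. If $d^2$ is $n$ times the squared distance in the metric $I_c$, then $\eta$ plays the part of the efficiency and $\gamma$ that of the fraction of missing information. The term $B$ can absorb the error of an approximate group step.

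The inequality $\gamma<\eta$ cannot be relaxed. Let $\mu_j=(x_j,y_j)$ have independent normal coordinates with mean $\alpha$ and precisions $1-\gamma$ and $\gamma$. Take an exact group step, $d(a)=n^{1/2}|a-\alpha_0|$ and $R=\mathcal N\{\bar y,(n\gamma)^{-1}\}$. Then (2) and (3) hold with $\eta=\gamma$, and $\alpha^{(t)}$ is a random walk.

**Corollary 1.** *In Algorithm 1, suppose that $s$ takes values in $\mathcal A$ and is matched with a metric $d(\cdot,\cdot)$, and let $d(a)=d(a,\alpha_0)$. Assume that*

$$
p_a^{\otimes n}\{d(s,a)>r_0+u\}\le\exp(-\eta u^2/2)\qquad(a\in\mathcal A,\ u\ge0).
$$

*Then (2) holds with*

$$
r=3r_0+2\{2(1+\log N)/\eta\}^{1/2}+\sup_{a\in\mathcal A}\big[E\{\min_id(a_i,a)^2\}\big]^{1/2}.
$$

*If (3) also holds with $\gamma<\eta$, the last term of (4) bounds the root mean square error under $\nu_n$.*

For instance, let $p_\alpha=\mathcal N(\alpha,1)$, with a uniform prior on an interval, an exact group step and $d(a,a')=n^{1/2}|a-a'|$. The conditional laws form an exponential family in $\alpha$, so (3) holds with $B=0$ and $\gamma=\sup_{\alpha,x}\mathrm{var}_\alpha(\mu_j\mid x_j=x)$. For the sample median clipped to $\mathcal A$, with $n$ odd, Chernoff's bound gives

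$$
\mathrm{pr}_a(|s-a|>u)\le2\{4\Phi(u)\Phi(-u)\}^{n/2}\le2\exp(-nu^2/4).
$$

We may thus take $\eta=1/2$ and $r_0=2$. With $N=\lceil n^{1/2}\rceil$, the error is $O\{(n^{-1}\log n)^{1/2}\}$ for every observation model with $\gamma<1/2$.

## 3. Form of the limiting distribution

### 3.1. Stable and unstable regimes

The following assumptions allow us to compute the limit.

*Assumption 1.* The set $\mathcal A\subset\mathbb R^k$ is compact and convex, with $\alpha_0$ in its interior. The prior has a positive continuous density. The map $\alpha\mapsto p_\alpha^{1/2}$ is continuously differentiable in $L^2$.

*Assumption 2.* The summary is $s=n^{-1}\sum_j\phi(\mu_j)\in\mathbb R^k$, the distance is Euclidean, and $\sup_\alpha E_\alpha\exp(c|\phi|)<\infty$ for some $c>0$. The covariance $\Sigma_\alpha=\mathrm{var}_\alpha(\phi)$ is continuous and positive definite. The mean $b(\alpha)=E_\alpha(\phi)$ is one-to-one and continuously differentiable, with invertible derivative. The table size is $N=\lambda_nn^{k/2}$, where $\lambda_n\to\infty$ and $\lambda_n\le n^{1/3}$.

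*Assumption 3.* The group step does not depend on $n$ and is *balanced*: $\int q_\alpha(\cdot\mid x)m_\alpha(\mathrm dx)=p_\alpha$ for every $\alpha$. For some $H\in L^2(m_0)$, the mean $G(\alpha,x)$ of $\phi$ under $q_\alpha(\cdot\mid x)$ is $H(x)$-Lipschitz in $\alpha$, its third absolute moment is at most $H(x)^2$, and its covariance is continuous in $\alpha$.

An exact step is balanced. Let $\ell_c(\mu)$ and $\ell_o(x)=E_0(\ell_c\mid x)$ be the scores of $p_\alpha$ and $m_\alpha$ at $\alpha_0$. Their covariances are $I_c$ and $I_o$, and we put $I_m=I_c-I_o$. With $\dot b=E_0(\phi\ell_c^{\mathrm T})$, define

$$
\psi=\dot b^{-1}\{\phi-b(\alpha_0)\},\qquad S=\mathrm{var}_0(\psi),\qquad I_s=S^{-1}.
$$

Taking $(x,\mu)\sim m_0(\mathrm dx)q_0(\mathrm d\mu\mid x)$, let

$$
A=\mathrm{Id}-E\{\psi(\mu)\ell_o(x)^{\mathrm T}\},\qquad S_o=\mathrm{var}\{E(\psi\mid x)\},\qquad S_m=S-S_o.
$$

When the spectral radius $\rho(A)$ is below one, set

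$$
V=\sum_{i\ge0}A^i(S+S_m)(A^{\mathrm T})^i,\qquad W=(\mathrm{Id}-A)^{-1}S_o(\mathrm{Id}-A^{\mathrm T})^{-1}.
$$

Let $g(\alpha)=\int G(\alpha,x)m_0(\mathrm dx)$. We call $\alpha_0$ *globally attracting* if $g(\mathcal A)\subset b(\operatorname{int}\mathcal A)$ and every orbit of $M=b^{-1}\circ g$ converges to $\alpha_0$.

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(i) If $\rho(A)\ge1$, then $\nu_n(|\alpha-\alpha_0|\le un^{-1/2})\to0$ in probability for every $u>0$.*

*(ii) If $\rho(A)<1$ and $\alpha_0$ is globally attracting, put $\hat\alpha_n=\alpha_0+(\mathrm{Id}-A)^{-1}n^{-1}\sum_jE(\psi\mid x_j)$. Then*

$$
\|\nu_n-\mathcal N(\hat\alpha_n,V/n)\|_{TV}\to0\ \text{ in probability},\qquad n^{1/2}(\hat\alpha_n-\alpha_0)\Rightarrow\mathcal N(0,W).
$$

*There is a constant $C$ such that the first limit also holds for the law of $\alpha^{(t_n)}$ given the data, from any starting point, whenever $t_n\ge C\log n$.*

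*(iii) If $\rho(A)<1$, then $\alpha_0$ is globally attracting once the prior is restricted to a suitable ellipsoid centred at $\alpha_0$, independent of $n$.*

Convergence of the orbits also follows from a global version of (1). Define

$$
J_s(\alpha)=\sup_v\{v^{\mathrm T}b(\alpha)-\log E_0\exp(v^{\mathrm T}\phi)\},\qquad J_m(\alpha)=E_0\big[\mathrm{KL}\{q_\alpha(\cdot\mid x),p_0(\cdot\mid x)\}\big].
$$

Suppose that $g(\mathcal A)\subset b(\operatorname{int}\mathcal A)$. Convexity of the divergence and inequality (5) below give $J_s\circ M\le J_m$. If $J_s$ is finite and continuous and $J_m<J_s$ away from $\alpha_0$, then $J_s$ decreases strictly along orbits away from $\alpha_0$. The only possible limit point is then $\alpha_0$.

### 3.2. The threshold

The matrices above are defined for any square-integrable $\phi$ with $\dot b$ invertible.

**Theorem 3.** *Let Assumption 1 hold, with an exact group step and $I_o\succ0$.*

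*(i) Under (1),*

$$
\rho(A)^2\le\rho(I_s^{-1}I_m)<1,\qquad \operatorname{tr}(V^{-1}W)<2k.
$$

*The constant $2$ is the best possible over all models. If $I_s=I_c$, then $V=W=I_o^{-1}$.*

*(ii) Suppose that $x_j$ is a function of $\mu_j$. Let $0\prec J\prec I_c$ satisfy $v^{\mathrm T}(I_c-J)v>v^{\mathrm T}I_ov$ for some $v$. Then there is a bounded $\phi$ with $I_s\succ J$ and $\rho(A)>1$.*

*(iii) Fix $p_\alpha$ and $\phi$, with $I_s\ne I_c$. Then there is an observation model $f$ for which $m_\alpha$ determines $p_\alpha$, $I_o\succ0$ and $\rho(A)>1$.*

The hypothesis on $x_j$ in (ii) can always be met by appending it to $\mu_j$. Thus (1) is the threshold in every such model, among summaries of the complete data. By (iii), a summary is stable under all observation models with $I_o\succ0$ if and only if it is fully efficient.

Theorem 2(i) applies to both constructions. In (iii), Assumption 3 follows from Assumptions 1 and 2. In (ii), the conditions on $\phi$ hold on a small ball, provided $p_\alpha(\cdot\mid x)$ is Lipschitz in total variation with a square-integrable constant.

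The trace in (i) is the mean of the limiting squared Mahalanobis distance from $\hat\alpha_n$ to the truth. A calibrated posterior would give $k$. For $k=1$, under (1) and the conditions of Theorem 2(ii), a central 95% interval has asymptotic coverage above 83%, and doubling the variance makes it conservative. Xie & Meng (2017) found a doubling rule for uncongenial multiple imputation, in a setting without feedback.

## 4. Group tables of fixed size

Clarté et al. (2021) impute $\mu_j$ by keeping the nearest of $N_\mu$ simulations. This rule is not balanced. If $x=\mu$ is Bernoulli with mean $a$, it returns $1$ with probability $a+a(1-a)\{a^{N_\mu-1}-(1-a)^{N_\mu-1}\}$, and averaging over groups does not remove the bias.

Algorithm 2 removes it by treating observed and simulated values symmetrically. The pairing is the greedy stable matching studied by Holroyd et al. (2009). Rosenbaum (2005) used the symmetry of a matching to build an exact two-sample test, and Luciano et al. (2025) use assignments across groups in approximate Bayesian computation.

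> **Algorithm 2.** Pairing step for one group.
>
> **Input:** hyperparameter $\alpha$, observation $x$, odd integer $N_\mu$.
>
> 1. Set $\tilde x_0=x$, and draw $(\tilde\mu_i,\tilde x_i)$, $i=1,\dots,N_\mu$, from the model at $\alpha$.
> 2. Repeatedly pair the two closest unpaired points among $\tilde x_0,\dots,\tilde x_{N_\mu}$, breaking ties uniformly.
> 3. Return the $\tilde\mu_i$ for which $\tilde x_i$ is paired with $\tilde x_0$.

**Theorem 4.** *Under Assumptions 1 and 2, Algorithm 2 satisfies Assumption 3 for every odd $N_\mu$. Let $x'$ be the partner of $x\sim m_0$ when $\alpha=\alpha_0$, and put $\Delta=\mathrm{var}\{\ell_o(x')-\ell_o(x)\}$. Then $\rho(A)<1$ whenever*

$$
I_c-I_s+\Delta\prec I_o.
$$

*As $N_\mu\to\infty$, $\Delta\to0$ and $(A,S_o,S_m)$ converges to its value for the exact step. Under (1), therefore, $\rho(A)<1$ and $\operatorname{tr}(V^{-1}W)<2k$ for all odd $N_\mu$ above a bound independent of $n$.*

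The group table thus only needs to make $\Delta$ smaller than the margin in (1). When $\alpha_0$ is globally attracting, the limit in Theorem 2(ii) is reached with $O(\lambda_nn^{1+k/2}\log n)$ single-group simulations.

## 5. Application: frequency of a recessive allele

Let $\mu_j\sim\mathrm{Bin}(2,\alpha)$ be a genotype in Hardy–Weinberg equilibrium, of which only the phenotype $x_j=\mathbf 1_{\mu_j=2}$ is seen. The group step can be made exact by rejection. For $\alpha<1/2$, the proportion of heterozygotes identifies $\alpha$. With this summary, $b(\alpha)=2\alpha(1-\alpha)$ and $g(\alpha)=2\alpha(1-\alpha_0^2)/(1+\alpha)$, so that

$$
A=\frac{1-\alpha_0}{1-\alpha_0-2\alpha_0^2}>1.
$$

At $\alpha_0=0.05$ the efficiency is $0.895$, just below the fraction of missing information, $0.905$.

Here the sampler is in fact inconsistent. It remains so if we add the proportion of recessive homozygotes, although the summary is then sufficient.

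**Proposition 1.** *Let the prior be uniform on $[a_-,a_+]\subset(0,1/5)$, with $a_-<\alpha_0<a_+$, and let the group step be exact. Use the Euclidean distance and*

$$
s=n^{-1}\sum_j(\mathbf 1_{\mu_j=1},\ w\mathbf 1_{\mu_j=2}),\qquad w\in\{0,1\}.
$$

*If $N\ge n^{1/2}$ and $\log N=o(n)$, then $\nu_n([a_-+\delta,a_+-\delta])\to0$ almost surely for every $\delta>0$.*

For $w=1$, the zero-tolerance algorithm is the exact Gibbs sampler. A subexponential table instead projects the imputed summary onto the model in the chosen distance, as happens under misspecification (Frazier et al., 2020). That projection is inefficient.

## 6. Discussion

The analysis separates convergence of the chain, which always holds for Algorithm 1, from validity of its limit. Condition (1) is the weakest guarantee of stability based on the information of the summary alone. A particular summary that violates it may still be stable, the exact criterion being $\rho(A)<1$. In the stable case,

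$$
W=(\mathrm{Id}-A)^{-1}(2S-V+AVA^{\mathrm T})(\mathrm{Id}-A^{\mathrm T})^{-1}.
$$

The correct sampling variance is therefore determined by the variance and autoregression of the limiting chain, together with the variance of the table step.

Theorem 2 does not cover non-additive summaries, summaries of dimension above $k$, or unbalanced group steps, although Theorem 1 allows all three. In the unstable regime we prove failure of the root-$n$ rate in general, and inconsistency only for the example of Section 5. Samplers with several insufficiently summarised hyperparameter blocks remain to be studied.

# Supplementary Material

## 7. Proofs of theorems

Positive constants $c$ and $C$ may change from line to line.

### 7.1. Proofs of Theorem 1 and Corollary 1

We use the Donsker–Varadhan inequality

$$
E_Q(Y)\le\mathrm{KL}(Q,P)+\log E_P(e^Y), \tag{5}
$$

in the manner of transport–entropy arguments (Bobkov & Götze, 1999).

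Let $P=p_0^{\otimes n}$, and let $Q$ be the law of $\mu^{(t+1)}$ averaged over the data. Since $P$ is the average of $\bigotimes_jp_0(\cdot\mid x_j)$, joint convexity and (3) give

$$
\mathrm{KL}(Q,P)\le E\sum_j\mathrm{KL}\{q_{\alpha^{(t)}}(\cdot\mid x_j),p_0(\cdot\mid x_j)\}\le\kappa,\qquad\kappa=\gamma D_t^2/2+\beta.
$$

This allows any dependence of $\alpha^{(t)}$ on the data. Applying convexity conditionally on the data proves the last assertion of the theorem.

Put $Y=\eta(L-r)_+^2/2$. By (2), $P(Y>y)\le e^{-y}$, so $\log E_P(e^{\theta Y})\le-\log(1-\theta)\le\theta/(1-\theta)$ for $0<\theta<1$. Hence (5) yields

$$
E_Q(Y)\le\inf_{0<\theta<1}\Big(\frac\kappa\theta+\frac1{1-\theta}\Big)=(1+\kappa^{1/2})^2.
$$

As $D_{t+1}^2=E_Q(L^2)$, Minkowski's inequality gives

$$
D_{t+1}\le r+(2/\eta)^{1/2}(1+\beta^{1/2})+(\gamma/\eta)^{1/2}D_t.
$$

Iteration proves (4).

For the corollary, let $a'$ be the value selected for the target $s$. The triangle inequality gives

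$$
d(a',\alpha_0)\le d(s,\alpha_0)+2\max_id(s_i,a_i)+\min_id(a_i,s).
$$

The maximum of $N$ variables with tails at most $e^{-y}$ has mean at most $1+\log N$. Thus $\max_id(s_i,a_i)$ has $L^2$ norm at most $r_0+\{2(1+\log N)/\eta\}^{1/2}$. Taking $L^2$ norms over the table gives $L\le d(s,\alpha_0)+r-r_0$, and (2) follows. Finally, start the chain at $\alpha_0$ and let $t\to\infty$ in (4), using convergence in total variation and truncation of $d$. ∎

### 7.2. Two lemmas

We use the Berry–Esseen theorem of Bentkus (2003). For a standardised sum of $n$ independent copies of a centred vector $X\in\mathbb R^k$ with identity covariance, the normal approximation has error at most $Ck^{1/4}E(|X|^3)n^{-1/2}$ on every convex set. Write $\varphi(\cdot\,;\Sigma)$ for the centred normal density.

**Lemma 1.** *Under Assumptions 1 and 2, let $a'$ be the output of the table step with target $b(a^*)$. Then $E|a'-a^*|\le Cn^{-1/2}$, uniformly for $a^*$ in a compact subset of $\operatorname{int}\mathcal A$. If $a^*=a_n^*\to\alpha_0$, the law of $n^{1/2}(a'-a^*)$ tends to $\mathcal N(0,S)$ in total variation.*

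*Proof.* Give each entry $(a,s)$ the position $h=n^{1/2}(a-a^*)$ and the discrepancy $N|s-b(a^*)|^k$. The entries with discrepancy at most $v$ have intensity in $h$ equal to

$$
F_n(h,v)=\lambda_n\pi(a)\,\mathrm{pr}_a\{N|s-b(a^*)|^k\le v\}.
$$

Its normal approximation is

$$
\tilde F_n(h,v)=\lambda_n\pi(a)\int_{|y|^k\le v/\lambda_n}\varphi\{y-\beta_n(h);\Sigma_a\}\,\mathrm dy,\qquad\beta_n(h)=n^{1/2}\{b(a)-b(a^*)\}.
$$

The Berry–Esseen theorem gives $|F_n-\tilde F_n|\le Cn^{-1/6}$. By Assumption 2, $\beta_n$ is uniformly bi-Lipschitz, and its image contains a centred ball of radius $cn^{1/2}$.

Put $l_n=\log^2n$. The following hold for large $n$ and $v\le l_n$.

(a) We have $\tilde F_n\le Cv$. If $|h|\ge\max(v,1)$, then $\tilde F_n\le Cv\exp(-c|h|^2)$, since $|y|\le|\beta_n(h)|/2$ in the integral.

(b) We have $\int_{|h|\le l_n}\tilde F_n\,\mathrm dh\ge cv$. Indeed, for each $y$ in the integral, the set $\{h:|\beta_n(h)-y|\le1\}$ lies in $\{|h|\le l_n\}$ and has volume at least $c$.

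(c) We have $\int_{|h|\le l_n}|F_n-\tilde F_n|\,\mathrm dh\le n^{-1/7}$. Bernstein's inequality gives $\int_{|h|>l_n}F_n\,\mathrm dh\le CN\exp(-cl_n^2)\le n^{-1}$.

Let $h'$ be the selected position. If $|h'|>u$, then either no entry has discrepancy at most $u$, or one such entry has $|h|>u$. For $1\le u\le l_n$, it follows that

$$
\mathrm{pr}(|h'|>u)\le\exp\Big\{-\int F_n(h,u)\,\mathrm dh\Big\}+\int_{|h|>u}F_n(h,u)\,\mathrm dh\le Ce^{-cu}+2n^{-1/7}.
$$

At $u=l_n$, the middle expression is $O(n^{-1})$. Since $|h'|\le Cn^{1/2}$, integration over $u$ gives $E|h'|\le C$.

Now let $a^*\to\alpha_0$. Then $F_n(h,v)\to c_0v\varphi(h;S)$, where $c_0$ is $\pi(\alpha_0)/|\det\dot b|$ times the volume of the unit ball. By (a) and (c), $\int F_n(h,v)\,\mathrm dh\to c_0v$. Counting only untied selections, the density of $h'$ at $h$ is at least

$$
\int\Big\{1-N^{-1}\int F_n(y,v)\,\mathrm dy\Big\}^{N-1}F_n(h,\mathrm dv).
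$$

The integrand decreases in $v$. Lower Riemann sums show that the lower limit is at least $\varphi(h;S)\int_0^\infty c_0e^{-c_0v}\,\mathrm dv=\varphi(h;S)$. Probability densities whose lower limit dominates a probability density converge to it in $L^1$. ∎

**Lemma 2.** *Under Assumptions 1–3, $g$ is Lipschitz and $g(\alpha_0)=b(\alpha_0)$. The derivatives of $b$ and $g$ at $\alpha_0$ are $\dot b$ and $\dot bA$.*

*Proof.* The first two claims follow from Assumption 3. Differentiability in quadratic mean passes from a model to its image under a Markov kernel, the new score being the conditional mean of the old one (Le Cam & Yang, 1988). Thus, in $L^2$,

$$
m_\alpha^{1/2}-m_0^{1/2}=\tfrac12m_0^{1/2}\ell_o^{\mathrm T}(\alpha-\alpha_0)+o(|\alpha-\alpha_0|).
$$

Balance gives

$$
b(\alpha)-g(\alpha)=\int\big\{G(\alpha,\cdot)(m_\alpha^{1/2}+m_0^{1/2})\big\}(m_\alpha^{1/2}-m_0^{1/2}).
$$

The factor in braces is bounded in $L^2$, by Assumption 3 and because $\int|G(\alpha,\cdot)|^2m_\alpha\le E_\alpha|\phi|^2$. On $\{m_0>0\}$ it converges in measure, hence weakly, to $2G(\alpha_0,\cdot)m_0^{1/2}$. So $b-g$ has derivative $E\{G(\alpha_0,x)\ell_o^{\mathrm T}\}=\dot b(\mathrm{Id}-A)$. The same argument with $\phi$ and $p_\alpha$ gives the derivative of $b$. ∎

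### 7.3. Proof of Theorem 2

*Reduction to fixed data.* Let $\mathbb G_n(\alpha)=n^{-1/2}\sum_j\{G(\alpha,x_j)-g(\alpha)\}$ and $Z_n=\dot b^{-1}\mathbb G_n(\alpha_0)$. Then $Z_n\Rightarrow\mathcal N(0,S_o)$, which gives the limit law of $\hat\alpha_n$.

A class indexed by a bounded Euclidean set, and Lipschitz with a square-integrable constant, is Donsker (van der Vaart, 1998, Example 19.7). With the law of large numbers and dominated convergence, this gives two facts, both in probability:

- the quantities $\sup_\alpha|\mathbb G_n(\alpha)|$ and $n^{-1}\sum_jH(x_j)^2$ are bounded;
- uniformly over $|\alpha-\alpha_0|\le n^{-1/4}$, we have $\mathbb G_n(\alpha)-\mathbb G_n(\alpha_0)\to0$, and the average covariance of $\psi$ under the $q_\alpha(\cdot\mid x_j)$ tends to $S_m$.

These facts hold uniformly on sets of datasets of probability arbitrarily close to one. By passing to subsequences, it suffices to treat a deterministic sequence of datasets that satisfies them and has $Z_n\to z$.

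*The local kernel.* Let $K_n$ be the transition kernel of $h=n^{1/2}(\alpha-\alpha_0)$. Start from $h_n\to h$, and let $s$ be the imputed summary. With probability tending to one, $s\in b(\operatorname{int}\mathcal A)$. Lemma 2 and Lyapunov's central limit theorem give

$$
n^{1/2}\{b^{-1}(s)-\alpha_0\}\Rightarrow\mathcal N(Ah+z,S_m).
$$

By Lemma 1, the table step adds an independent $\mathcal N(0,S)$ variable, up to a vanishing error in total variation. Convolution with this density turns weak convergence into convergence in total variation. Hence $K_n(h,\cdot)$ tends in total variation, uniformly for bounded $h$, to

$$
K(h,\cdot)=\mathcal N(Ah+z,S+S_m).
$$

The same holds for every fixed power of the kernels, by telescoping and tightness of $K^i(h,\cdot)$ for bounded $h$.

*Part (i).* The covariance of $K^i(h,\cdot)$ increases with $i$, dominates $S$, and has trace at least $c\sum_{l<i}\rho(A)^{2l}\ge ci$. Its determinant therefore diverges. For a fixed ball $U$, it follows that

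$$
\epsilon_i=\sup_{l\ge i}\sup_hK^l(h,U)\to0.
$$

Apply Bonferroni's inequality to the events that the stationary chain is in $U$ at times $i,2i,\dots,Ti$. This gives

$$
1\ge T\,\nu_n(h\in U)-T^2\{\epsilon_i+o(1)\}.
$$

Let $n$, then $i$, then $T$ tend to infinity.

*Part (iii).* Choose a Euclidean norm $\|\cdot\|$ in which $A$ has operator norm below one. By Lemma 2, there is $\theta<1$ such that $\|M(\alpha)-\alpha_0\|\le\theta\|\alpha-\alpha_0\|$ on an open ball $U$ of this norm centred at $\alpha_0$. Any smaller concentric closed ball has the required property.

*Part (ii).* The open sets $M^{-i}(U)$ increase and cover $\mathcal A$, so one of them equals $\mathcal A$. Since $M$ is Lipschitz, there is then an integer $l$ with $|M^l(\alpha)-\alpha_0|\le|\alpha-\alpha_0|/2$ on $\mathcal A$.

From any state $\alpha$, we have $E|s-g(\alpha)|^2\le C/n$. The set $g(\mathcal A)$ is compact in the open set $b(\operatorname{int}\mathcal A)$. Lemma 1 therefore applies except with probability $O(n^{-1})$, and the next state $\alpha'$ satisfies $E|\alpha'-M(\alpha)|\le Cn^{-1/2}$. Iterating $l$ times,

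$$
E|\alpha^{(t+l)}-\alpha_0|\le\tfrac12E|\alpha^{(t)}-\alpha_0|+Cn^{-1/2}.
$$

Thus $E|h^{(t)}|\le C$ for $t\ge l\log_2n$, whatever the initial law.

Let $t_n\ge2l\log_2n$ and fix $i$. For large $n$, the moment bound holds at time $t_n-i$, and the last $i$ transitions may be replaced by $K^i$ with error $o(1)$. As $i\to\infty$, $K^i(h,\cdot)$ tends in total variation to $\mathcal N\{(\mathrm{Id}-A)^{-1}z,V\}$, uniformly for bounded $h$. This proves the claim for $\alpha^{(t_n)}$. Starting from $\nu_n$ proves it for $\nu_n$. ∎

### 7.4. Proof of Theorem 3

Put $\ell_m=\ell_c-\ell_o$. It has covariance $I_m$ and is centred given $x$.

*Part (i).* The claims are invariant under linear reparametrisation, so take $S=\mathrm{Id}$. Then (1) says that $\kappa=\rho(I_m)<1$. As $E(\psi\ell_c^{\mathrm T})=\mathrm{Id}$,

$$
A=E(\psi\ell_m^{\mathrm T})=E\big[\{\psi-E(\psi\mid x)\}\ell_m^{\mathrm T}\big].
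$$

The Cauchy–Schwarz inequality gives $AA^{\mathrm T}\preceq\kappa S_m\preceq\kappa\,\mathrm{Id}$, so $\rho(A)^2\le\kappa$.

Since $S_m\succeq AA^{\mathrm T}$, we have $V\succeq V_*$ and $W\preceq W_*$, where

$$
V_*-AV_*A^{\mathrm T}=\mathrm{Id}+AA^{\mathrm T},\qquad W_*=(\mathrm{Id}-A)^{-1}(\mathrm{Id}-AA^{\mathrm T})(\mathrm{Id}-A^{\mathrm T})^{-1}.
$$

Let $U=(\mathrm{Id}-A)^{-1}(\mathrm{Id}+A)$. Then $(\mathrm{Id}-A)^{-1}=(U+\mathrm{Id})/2$ and $(\mathrm{Id}-A)^{-1}A=(U-\mathrm{Id})/2$. Multiply the equation for $V_*$ by $(\mathrm{Id}-A)^{-1}$ on the left and by its transpose on the right. The two definitions become

$$
UV_*+V_*U^{\mathrm T}=UU^{\mathrm T}+\mathrm{Id},\qquad W_*=(U+U^{\mathrm T})/2.
$$

The first says that $(U-V_*)(U-V_*)^{\mathrm T}=V_*^2-\mathrm{Id}$. Hence $X=V_*^{-1}U-\mathrm{Id}$ satisfies $XX^{\mathrm T}=\mathrm{Id}-V_*^{-2}\prec\mathrm{Id}$, and

$$
\operatorname{tr}(V^{-1}W)\le\operatorname{tr}(V_*^{-1}W_*)=k+\operatorname{tr}X<2k.
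$$

If $I_s=I_c$, then $\psi=\ell_c$, $A=S_m=I_m$ and $S_o=I_o$. This gives $V=W=I_o^{-1}$.

For sharpness, let $0<\gamma<\eta<1$, and let $\mu=(y_1,y_2,y_3)$ have independent normal coordinates with means $\alpha,\alpha,0$ and variances $(1-\gamma)^{-1}$, $\gamma^{-1}$, $\eta^{-1}-1$. Observe $(y_1,y_3)$ and take $\phi=(1-\gamma)y_1+\gamma y_2+y_3$. Then $I_s=\eta$ and $A=S_m=I_m=\gamma$, so

$$
\frac WV=\frac{(1-\eta\gamma)(1+\gamma)}{(1+\eta\gamma)(1-\gamma)}.
$$

This tends to $2$ as $\eta\downarrow\gamma$ and then $\gamma\uparrow1$. Products of this model cover every $k$.

*Part (ii).* Choose $J'$ with $J\prec J'\prec I_c$ and $v^{\mathrm T}J'v<v^{\mathrm T}I_mv$. Set

$$
u=I_mv,\qquad\Gamma=J'^{-1}-I_c^{-1},\qquad w=\Gamma u/(u^{\mathrm T}\Gamma u),\qquad\xi=v^{\mathrm T}\ell_m-u^{\mathrm T}I_c^{-1}\ell_c.
$$

Then $\xi$ is a function of $\mu$, is uncorrelated with $\ell_c$, and has variance $v^{\mathrm T}I_mv-u^{\mathrm T}I_c^{-1}u$. Moreover,

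$$
u^{\mathrm T}J'^{-1}u\ge(u^{\mathrm T}v)^2/(v^{\mathrm T}J'v)>v^{\mathrm T}I_mv.
$$

There is thus $\tau>1$ with $\tau^2\mathrm{var}(\xi)\le u^{\mathrm T}\Gamma u$.

Take $\phi=I_c^{-1}\ell_c+\tau w\xi$. Then $\dot b=\mathrm{Id}$ and $S\preceq I_c^{-1}+\Gamma$, so $I_s\succeq J'\succ J$. Also,

$$
\mathrm{Id}-A=(\mathrm{Id}-\tau wu^{\mathrm T})I_c^{-1}I_o.
$$

Its determinant has the sign of $1-\tau$, which is negative. A real matrix with negative determinant has a negative real eigenvalue, so $A$ has an eigenvalue above one. Both strict conclusions are stable under small $L^2$ changes of $\phi$, so $\phi$ may be truncated.

*Part (iii).* The vector $\xi=\psi-I_c^{-1}\ell_c$ is nonzero and uncorrelated with $\ell_c$. Choose $u$ with $\mathrm{var}(u^{\mathrm T}\xi)>1$, and put $\chi=\ell_c-uu^{\mathrm T}\xi$. Then

$$
\det E(\chi\ell_c^{\mathrm T})=\det I_c>0,\qquad\det E(\psi\chi^{\mathrm T})=1-\mathrm{var}(u^{\mathrm T}\xi)<0.
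$$

Truncate, centre and rescale $\chi$ so that $|\chi_i|\le1/2$, keeping both signs.

Define the observation as follows. With probability $\epsilon$ it is $\mu$ itself. Otherwise it consists of a uniform index $i\in\{1,\dots,k\}$ and a sign, equal to $\pm1$ with probability $\{1\pm\chi_i(\mu)\}/2$. Given such a pair, the conditional mean of $\psi$ is $\pm E(\psi\chi_i)$, and likewise for $\ell_c$. Therefore

$$
\mathrm{Id}-A=(1-\epsilon)k^{-1}E(\psi\chi^{\mathrm T})E(\chi\ell_c^{\mathrm T})+\epsilon\,\mathrm{Id}.
$$

This has negative determinant for small $\epsilon>0$, so $\rho(A)>1$. Finally, $I_o\succeq\epsilon I_c$, and $m_\alpha$ determines $p_\alpha$. ∎

### 7.5. Proof of Theorem 4

Suppose that $\tilde x_0\sim m_\alpha$, and complete it to a draw $(\tilde\mu_0,\tilde x_0)$ from the model. The $N_\mu+1$ draws are exchangeable, and the partner map $\sigma$ is a permutation constructed symmetrically from them. For bounded $F$,

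$$
E\{F(\tilde\mu_{\sigma(0)},\tilde x_{\sigma(0)})\}=\frac1{N_\mu+1}E\sum_iF(\tilde\mu_{\sigma(i)},\tilde x_{\sigma(i)})=E\{F(\tilde\mu_0,\tilde x_0)\}.
$$

This proves balance, and shows that $x'\sim m_0$.

For any fixed $x$, each moment of $|\phi|$ under $q_\alpha(\cdot\mid x)$ is at most $N_\mu$ times its value under $p_\alpha$. The tables drawn at $\alpha$ and $\alpha'$ are within Hellinger distance $CN_\mu^{1/2}|\alpha-\alpha'|$. By the Cauchy–Schwarz inequality, the first two moments of $\phi$ are Lipschitz in $\alpha$, uniformly in $x$. Assumption 3 follows with constant $H$.

Now take $\alpha=\alpha_0$. Given all the $\tilde x_i$ and the pairing, the output $\mu'$ has law $p_0(\cdot\mid x')$. Hence $\ell_c(\mu')-\ell_o(x)$ has covariance $I_m+\Delta$. Also,

$$
A=E\big[\psi(\mu')\{\ell_c(\mu')-\ell_o(x)\}^{\mathrm T}\big].
$$

In coordinates with $S=\mathrm{Id}$, this gives $\rho(A)^2\le\rho(I_m+\Delta)$, which proves the stability criterion.

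Two points whose partners are both more than $\delta$ away are themselves more than $\delta$ apart, since the closest available pair is always taken. A compact set $\mathcal K$ contains at most some number $C(\mathcal K,\delta)$ of such points. By exchangeability,

$$
\mathrm{pr}\{\operatorname{dist}(x,x')>\delta\}\le m_0(\mathcal K^c)+C(\mathcal K,\delta)/(N_\mu+1).
$$

So $\operatorname{dist}(x,x')\to0$ in probability. Both variables have law $m_0$, and bounded Lipschitz functions are dense in $L^2(m_0)$. It follows that $F(x')-F(x)\to0$ in $L^2$ for every $F\in L^2(m_0)$.

Taking $F=\ell_o$ gives $\Delta\to0$. Taking $F(x)=\int\psi\,\mathrm dp_0(\cdot\mid x)$ gives the convergence of $A=\mathrm{Id}-E\{F(x')\ell_o(x)^{\mathrm T}\}$ and of $S_o=\mathrm{var}[E\{F(x')\mid x\}]$. The last claim follows from the strict inequalities of Theorem 3(i). ∎

## 8. Proof of Proposition 1

Use the coordinate $y=2\alpha(1-\alpha)\in[y_-,y_+]$, and write $\alpha^2=z(y)$. Let $\hat y$ solve $z(\hat y)=\bar x$. Almost surely it is defined for large $n$ and converges to an interior point; we fix such a data sequence.

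From state $y$, the imputed summary is $(\hat T,w\bar x)$. Here $n\hat T$ is binomial with parameters $n(1-\bar x)$ and $2\alpha/(1+\alpha)$, so $\hat T$ has mean $T(y)=y(1-\bar x)/\{1-z(y)\}$. Define

$$
F_y(u)=\{u-T(y)\}^2+w\{z(u)-z(\hat y)\}^2.
$$

Since $z'=\alpha/(1-2\alpha)$, $z''=(1-2\alpha)^{-3}/2$ and $\alpha<1/5$, we have $1\le F_y''\le3$. Furthermore,

$$
F_y'(y)=-2\{z(y)-z(\hat y)\}\Big(\frac{2\alpha}{1+\alpha}-\frac{w\alpha}{1-2\alpha}\Big).
$$

The last factor is bounded below by a positive constant. Thus the minimiser $u(y)$ of $F_y$ on $[y_-,y_+]$ lies beyond $y$ as seen from $\hat y$. For some $\kappa>0$, it is either an endpoint or satisfies $|u(y)-\hat y|\ge(1+2\kappa)|y-\hat y|$.

Call a sweep *$\epsilon$-regular for $y$* if:

- $|\hat T-T(y)|\le\epsilon$;
- every table summary is within $\epsilon$ of its mean given its parameter;
- some table parameter is within $\epsilon$ of $u(y)$.

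By Hoeffding's inequality, a sweep from $y$ fails to be $\epsilon$-regular with probability at most $6N\exp(-n\epsilon^2)+\exp(-cN\epsilon)$.

The output $y'$ of a regular sweep has $F_y(y')^{1/2}\le F_y\{u(y)\}^{1/2}+C\epsilon$. Also $F_y\{u(y)\}\le F_y(\hat y)\le C|y-\hat y|^2$. Strong convexity then gives

$$
|y'-u(y)|^2\le C\epsilon(|y-\hat y|+\epsilon). \tag{6}
$$

*Leaving the endpoints.* Let $U$ be the set of points within $\delta$ of an endpoint. For small $\delta$, $u(y)$ is an endpoint whenever $y\in U$. Applying (6) with a small fixed $\epsilon$, the probability of leaving $U$ in one sweep is at most

$$
\zeta_n=6Ne^{-cn}+e^{-cN}.
$$

*Reaching the endpoints.* Now take $\epsilon^2=(n^{1/10}+\log N)/n$, which tends to zero. A sweep is irregular with probability $O\{\exp(-cn^{1/20})\}$. By (6), there is a constant $C_1$ such that a regular sweep from $|y-\hat y|\ge C_1\epsilon$ either ends in $U$ or multiplies this distance by at least $1+\kappa$. A regular sweep from $U$ stays in $U$.

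If $|y-\hat y|<C_1\epsilon$, put $y^*=\hat y+C_1\epsilon$. Then $|T(y^*)-T(y)|\le C\epsilon$. Stirling's formula shows that $|\hat T-T(y^*)|\le\epsilon$ with probability at least $\exp(-Cn\epsilon^2)$. Given this event, the sweep is regular for $y^*$ with probability tending to one.

From any state, the chain is therefore in $U$ after $l=O(\log n)$ sweeps with probability at least $\exp(-Cn\epsilon^2)/2$. At stationarity, the $l$-step probability flows into and out of $U$ are equal. Hence

$$
\nu_n(U^c)\le2l\zeta_n\exp(Cn\epsilon^2)=2lN^C\exp(Cn^{1/10})\,(6Ne^{-cn}+e^{-cN}).
$$

This tends to zero when $N\ge n^{1/2}$ and $\log N=o(n)$. ∎
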